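# Which take-up restrictions tighten bounds in encouragement designs with interference?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a household encouragement design the treatment is a profile of take-up decisions, and behavioral assumptions restrict how this profile responds to offers. We classify the assumptions that are irrelevant, meaning that they never tighten sharp bounds unless the data refute them. All variables are finite. We cover every restriction that rules out a set of take-up responses, leaves outcomes unrestricted, and allows households to ignore the offers. With $q$ take-up profiles and at least $2q-1$ outcome values, such a restriction is irrelevant for all average effects if and only if it is *free* or *mergeable*. A free restriction says at most that some offers are duplicates. A mergeable restriction satisfies an exchange condition that makes closed-form envelope bounds sharp. Only free restrictions are irrelevant for the joint distribution of potential outcomes. Given the list of allowed responses, deciding irrelevance for average effects takes polynomial time for fixed $q$ and is coNP-complete in general. Own-offer exclusion in a take-up game, and equivariant symmetry between two spouses, can each tighten bounds on average effects, even with binary outcomes.

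## 1 Introduction

When an experiment offers a program to individual household members, as in Dupas et al. (2019), their enrollment decisions need not be independent. A researcher who wants to bound direct and spillover effects then has many behavioral assumptions to choose from. Members may have dominant strategies, respond only to their own offer, share a payoff function, or select among equilibria in a particular way. Each assumption must be defended, so it matters which of them can improve the bounds.

Acerenza et al. (2025) call a restriction *irrelevant* when it leaves the identified set unchanged. They prove that dominance, supermodularity, submodularity, the order of play and individual symmetry are irrelevant for estimands that depend only on potential outcomes. The reason is that each of these restrictions still permits every map from offers to realized take-up. An older group of irrelevance results has the opposite cause. Monotonicity is so strong that, on data consistent with it, elementary bounds are already sharp (Balke and Pearl, 1997; Bai et al., 2024).

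We show that there is no third cause. Consider any restriction on the support of take-up responses that allows households to ignore the offers, with any finite number of members, actions and offers. Suppose there are $q$ take-up profiles and the outcome has at least $2q-1$ possible values. Theorem 1 states that the restriction is irrelevant for all average effects in exactly two cases. Either it permits every response, up to duplication of offers, or it makes the envelope bounds sharp at every compatible distribution. The second case is equivalent to an exchange condition on families of at most $q-1$ response types. Every other restriction strictly tightens the bounds on some average effect, at data that do not refute it.

Three further results concern the same class of restrictions. Theorem 2 shows that only the first case survives when estimands may depend on the joint distribution of potential outcomes. This is a converse to the argument of Acerenza et al. Theorem 3 determines the cost of checking the classification. Theorem 4 applies it to take-up games, including restrictions that Acerenza et al. test but do not classify.

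**Related Literature.** Balke and Pearl (1997), Heckman and Vytlacil (2001) and Kitagawa (2021) establish irrelevance of monotonicity for a binary treatment. The closest result to ours is that of Bai et al. (2024). They show that *generalized monotonicity* is sufficient for irrelevance with multivalued treatments, and they give examples of other restrictions that have identifying power. Our condition is necessary and sufficient, and generalized monotonicity turns out to be a proper special case of it. Bai, Shaikh and Vytlacil (2026) compute the largest tightening for a given pair of models by linear programming. We use their convention of comparing models only on data compatible with both.

Kamat (2019) shows that monotonicity can be informative about the joint distribution of potential outcomes in the binary model, and Theorem 2 extends that finding. Song et al. (2024) characterize the unrestricted categorical model. Goff (2024) studies which selection models give point identification, and Kaido and Ponomarev (2025) study the testable implications of support restrictions. The envelope bounds come from Manski (2003) and Kitagawa (2021).

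Section 2 sets up the model and Section 3 states the classification. Section 4 treats computation, Section 5 treats household games, and Section 6 concludes. Proofs are in the Appendix.

## 2 Econometric Framework

### 2.1 Take-up Types

Let $\mathcal Z$ be a finite set of offer profiles. Let $\mathcal D$ be a set of $q\ge2$ take-up profiles, which we call *allocations*. With $N$ members and binary decisions, $\mathcal Z=\mathcal D=\{0,1\}^N$. Outcomes lie in a finite set $\mathcal Y$, scaled so that $\{0,1\}\subseteq\mathcal Y\subset[0,1]$.

A household has a *type* $r:\mathcal Z\to\mathcal D$ and potential outcomes $(Y(d))_{d\in\mathcal D}$. A *population* is a distribution of these objects.

**Assumption 1 (Exclusion and Independence).** The offer $Z$ has support $\mathcal Z$ and is independent of $(r,Y(\cdot))$. The researcher observes $Z$, $D=r(Z)$ and $Y=Y(D)$.

We maintain Assumption 1 and write $p$ for the distribution of $(Y,D)$ given $Z$. A *restriction* is a set $R\subseteq\mathcal D^{\mathcal Z}$, and an *$R$-population* is one whose types lie in $R$.

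This covers any support restriction on best responses and deterministic equilibrium selection. Take $R$ to be the set of maps from offers to selected equilibria that the restriction permits. As in the proof of Theorem 2 of Acerenza et al. (2025), the data and the estimands below depend on the game only through this map.

**Assumption 2 (Unresponsive Households).** $R$ contains every constant map.

Thus the restriction allows each member to be an always-taker or a never-taker.

### 2.2 Parameters of Interest

A *fixed-allocation estimand* has the form $\theta=\mathbb E[f(Y(\cdot))]$. It is *linear* if
$$\theta=\sum_d c_d\,\mathbb E[Y(d)],$$
and its *support* is then $\{d:c_d\neq0\}$. An *average effect* is a contrast $\mathbb E[Y(d)-Y(e)]$ with $d\ne e$. Average direct, indirect and total effects are examples.

Let $\Theta_R(p)$ be the set of values of $\theta$ over $R$-populations that generate $p$. Let $\Theta(p)$ be the same set with no restriction. When nonempty, both are closed intervals.

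**Definition 1 (Irrelevance).** $R$ is *irrelevant* for $\theta$ if $\Theta_R(p)=\Theta(p)$ whenever $\Theta_R(p)\neq\varnothing$.

### 2.3 Blocks, Labels and Envelope Bounds

A household *uses* $d$ if its *$d$-block* $r^{-1}(d)$ is nonempty. A *label* of $d$ is a pair $\ell=(d,v)$, where $v$ is an outcome value. A household *carries* $\ell$ if it uses $d$ and $Y(d)=v$. It then *shows* $\ell$ at each offer in its $d$-block. A household cannot carry two labels of the same allocation.

The *margin* $p_\ell(z)$ is the mass of households that show $\ell$ at $z$. The margins are the data, and populations with equal margins are *equivalent*. The *load* $u_\ell$ is the mass of households that carry $\ell$. It is unobserved, and satisfies
$$u_\ell\ \ge\ m_\ell:=\max_z p_\ell(z).$$
We call $\ell$ *tight* if equality holds. This happens exactly when the blocks of its carriers have a common offer. The inequality implies
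$$\sum_v v\,m_{(d,v)}\ \le\ \mathbb E[Y(d)]\ \le\ 1-\sum_v(1-v)\,m_{(d,v)}.\tag{1}$$
The *envelope bounds* on a linear estimand are obtained by applying (1) term by term.

Margins and loads do not depend on the numerical values of labels, or on outcomes at unused allocations. We therefore write labels of $d$ as symbols $d_0,d_1,\dots$, and we allow populations of any finite total mass.

## 3 Which Restrictions are Irrelevant?

**Definition 2 (Free Restrictions).** $R$ is *free* if, for some partition of $\mathcal Z$, it consists of all maps that are constant on each cell.

A free restriction says only that offers in the same cell are duplicates. The second class requires more structure.

Types $r_1,\dots,r_n\in R$ that use $d$ form a *critical family* for $d$ if their $d$-blocks have no common offer, while those of every proper subfamily do. The *test population* of the family has mass one on each $r_i$. Its households share a single label of $d$, and every other label is private to one $r_i$.

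**Definition 3 (Mergeable Restrictions).** Let $2\le k\le q$. $R$ is *$k$-mergeable* if the following holds for every $d$, every critical family for $d$, and every set $J\ni d$ of $k$ allocations: the test population is equivalent to an $R$-population in which all labels of allocations in $J$ are tight. *Mergeable* means 2-mergeable.

In words, the $n$ households can exchange their choices, offer by offer and within $R$, so that only mass $n-1$ uses $d$. The exchange may not cut blocks of the other allocations in $J$. Nor may it join two households' blocks of any allocation other than $d$. The condition involves neither the data nor $\mathcal Y$.

Generalized monotonicity requires, for each $d$, an offer that lies in every nonempty $d$-block. It is therefore the case in which there are no critical families.

**Lemma 1 (Merging).** *The following are equivalent.*

*(a) $R$ is $k$-mergeable.*

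*(b) For every $J$ of size $k$, every $R$-population is equivalent to an $R$-population in which all labels of allocations in $J$ are tight.*

*(c) Statement (b) holds for populations with at most $q$ labels per allocation.*

*These conditions imply that every critical family has at most $q-1$ members.*

**Theorem 1 (Classification).** *Suppose Assumption 2 holds, $|\mathcal Y|\ge2q-1$, and $2\le k\le q$. The following are equivalent.*

*(i) $R$ is irrelevant for every linear estimand whose support has at most $k$ allocations.*

*(ii) For each $J$ of size $k$, $R$ is irrelevant for some linear estimand with support $J$.*

*(iii) $R$ is free or $k$-mergeable.*

*Moreover, $R$ is $k$-mergeable if and only if the envelope bounds are sharp under $R$ for all estimands in (i), at all data compatible with $R$. The implication from (iii) to (i) holds for every $\mathcal Y$.*

With $k=2$, the theorem says that $R$ is irrelevant for all average effects if and only if it is free or mergeable. With $k=q$, it classifies irrelevance for the whole vector of mean potential outcomes.

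When a restriction has identifying power, this does not depend on empty cells in the data. The endpoints of both identified sets are values of linear programs, so they are continuous on the set of compatible data. A strict gap therefore survives mixing in a little of every constant type with every outcome.

The hard direction of Theorem 1 is necessity. Irrelevance requires only that two linear programs agree, and does not evidently require either of them to have a simple solution. The proof turns on the following notion. For $S\subseteq\mathcal Z$, let $[f|g]_S$ be the map equal to $f$ on $S$ and to $g$ on $S^c$. Call $S$ *reversible* if $[a|b]_S$ and $[b|a]_S$ both lie in $R$ for some allocations $a\neq b$. Call $S$ *nontrivial* if $S\notin\{\varnothing,\mathcal Z\}$.

**Proposition 1 (Reversals).** *Suppose Assumption 2 holds, and let $\mathcal Y$ be arbitrary. If $R$ has a nontrivial reversible set and satisfies (ii) for some $k\ge2$, then $R$ is free.*

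So a single pair of opposite responses forces an irrelevant restriction to be free. When no such pair exists, we add unresponsive households to a population until the unrestricted model attains the envelope bounds. Irrelevance forces $R$ to attain them too. An induction on the number of allocations then removes the added households without losing tightness.

**Theorem 2 (Joint Distributions).** *Suppose Assumption 2 holds, and let $\mathcal Y$ be arbitrary. Then $R$ is irrelevant for every fixed-allocation estimand if and only if it is free. If it is not free, irrelevance fails for an average effect or for a share $\mathbb P(Y(d)>Y(e))$.*

## 4 Can Irrelevance be Checked?

With two experimental arms, a type is a pair of allocations, so $R$ is a binary relation on $\mathcal D$.

**Corollary 1 (Two Arms).** *Suppose Assumption 2 holds, $|\mathcal Y|\ge2q-1$ and $|\mathcal Z|=2$. Then $R$ is irrelevant for all average effects if and only if $R=\mathcal D\times\mathcal D$ or $R$ is a partial order.*

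For example, suppose either nobody or everybody in a household is offered treatment, and the offer lowers no member's take-up. This restriction is irrelevant, although it violates generalized monotonicity when $N\ge2$. Likewise, Bai et al. (2024) show that ordered monotonicity can tighten bounds on means. By the corollary, it can tighten bounds on an average effect only with three or more arms.

In general, Lemma 1 limits the exchanges that must be examined. For two spouses with binary actions they involve at most three types. As $q$ grows, the problem becomes hard.

**Theorem 3 (Complexity).** *Let $R$ satisfy Assumption 2 and be given as a list of types, and let $|\mathcal Y|\ge2q-1$. Consider deciding whether $R$ is irrelevant for all average effects.*

*(i) For fixed $q$, this can be done in time polynomial in $|R|$ and $|\mathcal Z|$.*

*(ii) When $q$ is part of the input, the problem is coNP-complete, even for designs with $\mathcal Z=\mathcal D=\{0,1\}^N$.*

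Unless P = NP, mergeability therefore cannot be replaced by a condition that is checkable in polynomial time for all group sizes.

## 5 Illustration: Household Games

Let $\mathcal Z=\mathcal D=\{0,1\}^N$ with $N\ge2$. Member $i$ has a best response $b_i(z,d_{-i})$, and $r(z)$ is a pure-strategy Nash equilibrium. Selection among equilibria is arbitrary unless stated otherwise.

*Individualized offer response* (IOR), or own-offer exclusion, means that $b_i$ depends on $z$ only through $z_i$. Best responses are *monotone* if $b_i$ is nondecreasing in $z_i$. They are *supermodular*, *submodular* or *dominant* if $b_i$ is nondecreasing, nonincreasing or constant in $d_{-i}$. For two members, *equivariant symmetry* means that both use the same function of own offer, partner's offer and partner's action.

**Theorem 4 (Take-up Games).** *For every $\mathcal Y$, including $\mathcal Y=\{0,1\}$, the restrictions in Table 1 have the stated identifying power.*

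| | Restriction | Can tighten an average effect? |
|---|---|---|
| 1 | IOR, alone or with dominance, supermodularity or submodularity | Yes |
| 2 | IOR and monotone best responses, alone or with supermodularity or submodularity | Yes |
| 3 | Monotone best responses alone, or realized take-up nondecreasing in own offer alone | Yes |
| 4 | Equivariant symmetry ($N=2$) | Yes |
| 5 | Monotonicity of Vazquez-Bare (2023) ($N=2$) | Yes |
| 6 | IOR, monotone best responses, and a unique equilibrium at each offer | No |
| 7 | IOR, monotone supermodular best responses, and selection of the least equilibrium | No |

*Table 1. The second condition in row 3 is the monotonicity assumption of Imai et al. (2021). Rows 6 and 7 satisfy generalized monotonicity, so they also follow from Bai et al. (2024).*

Rows 6 and 7 are stronger than row 2, yet they are irrelevant. The explanation is that any data at which row 2 tightens an average effect must refute the stronger restriction.

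**Example (Row 5).** This restriction makes each member's take-up nondecreasing along the sequence: nobody offered, only the partner, only oneself, both. List the offers as $00,01,10,11$, and take equal shares of the types
$$(00,00,00,10)\qquad\text{and}\qquad(10,11,11,11).$$
Let member 1's observed outcome be one under allocation $10$ and zero otherwise.

Under the restriction, a household that chooses $10$ at offer $00$ must choose $11$ at offer $01$, and hence at every later offer. Both types are therefore identified, and the identified set for the direct effect $\mathbb E[Y(10)-Y(00)]$ is $[1/2,1]$. Without the restriction, the types $(10,11,11,10)$ and $(00,00,00,11)$ fit the same data, and the identified set is $[0,1]$. The restriction is what excludes a zero effect.

## 6 Conclusion

Among support restrictions on take-up that admit unresponsive households, and given enough outcome values, irrelevance for all average effects has two sources. The restriction either leaves realized take-up free or makes the envelope bounds sharp. Several natural models of household interaction do neither, and can be informative.

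The classification has limits. It shows that some effect is tightened at some data, and does not say that a given effect is tightened in a given experiment. It does not cover restrictions on outcomes or on the shares of types. Nor does it cover restrictions that exclude constant types, such as maintained one-sided noncompliance. We do not know whether the threshold $2q-1$ in Theorem 1 can be lowered.

## References

Acerenza, S., Martinez-Iriarte, J., Sánchez-Becerra, A., and Spini, P. E. (2025). Sharp bounds for within-household encouragement designs with interference. arXiv:2503.14314.

Bai, Y., Huang, S., Moon, S., Shaikh, A. M., and Vytlacil, E. J. (2024). On the identifying power of generalized monotonicity for average treatment effects. arXiv:2405.14104.

Bai, Y., Shaikh, A. M., and Vytlacil, E. J. (2026). Quantifying identifying power on a common domain. arXiv:2612.35819.

Balke, A. and Pearl, J. (1997). Bounds on treatment effects from studies with imperfect compliance. *Journal of the American Statistical Association*, 92:1171–1176.

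Berge, C. and Duchet, P. (1975). A generalization of Gilmore's theorem. In *Recent Advances in Graph Theory*. Academia, Prague.

Dupas, P., Keats, A., and Robinson, J. (2019). The effect of savings accounts on interpersonal financial relationships: Evidence from a field experiment in rural Kenya. *Economic Journal*, 129:273–310.

Goff, L. (2024). When does IV identification not restrict outcomes? arXiv:2406.02835.

Heckman, J. J. and Vytlacil, E. J. (2001). Instrumental variables, selection models, and tight bounds on the average treatment effect. In *Econometric Evaluation of Labour Market Policies*, 1–15.

Imai, K., Jiang, Z., and Malani, A. (2021). Causal inference with interference and noncompliance in two-stage randomized experiments. *Journal of the American Statistical Association*, 116:632–644.

Kaido, H. and Ponomarev, K. (2025). Testing exclusion and shape restrictions in potential outcomes models. arXiv:2512.20851.

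Kamat, V. (2019). On the identifying content of instrument monotonicity. arXiv:1807.01661.

Karp, R. M. (1972). Reducibility among combinatorial problems. In *Complexity of Computer Computations*, 85–103.

Kitagawa, T. (2021). The identification region of the potential outcome distributions under instrument independence. *Journal of Econometrics*, 225:231–253.

Manski, C. F. (2003). *Partial Identification of Probability Distributions*. Springer.

Song, Y., Guo, F. R., Chan, K. C. G., and Richardson, T. S. (2024). The categorical instrumental variable model: Characterization, partial identification, and statistical inference. arXiv:2405.09510.

Vazquez-Bare, G. (2023). Causal spillover effects using instrumental variables. *Journal of the American Statistical Association*, 118:1911–1922.

# Appendix

## A Proofs of Main Results

Write $s=|\mathcal Y|$. A *$J$-label* is a label of an allocation in $J$. When a population is given as a list, each entry has mass one. We repeatedly use one observation: if a tight label has margin $\lambda\mathbf 1_B$, then its carriers have mass $\lambda$ and each has block exactly $B$.

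### A.1 Merging and Transfer

**Proof of Lemma 1.** (a)⇒(b). The $R$-populations equivalent to a given one form a compact polytope. Choose one that minimizes the total load of $J$-labels. Suppose a label $\ell$ of $d\in J$ is not tight. The $d$-blocks of its carriers then have no common offer, so some $n$ of these carriers form a critical family.

Remove a small mass $\varepsilon$ of each. Insert $\varepsilon$ times the population supplied by Definition 3, with each test label replaced by the label that it stands for. Margins are unchanged. Each private $J$-label has load one before and after the exchange, while the shared label's load falls from $n$ to $n-1$. The total load falls by $\varepsilon$, a contradiction.

(b)⇒(c) is immediate.

(c)⇒(a) and the size bound. Suppose a critical family for $d$ has $n\ge q$ members. Divide it into $q$ nonempty groups. Give all members the same label of $d$, and give each group its own labels for the other allocations.

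By (c), an equivalent population has $d$-load $n-1$, so some household in it does not use $d$. That household carries at most $q-1$ labels, and hence carries none from some group. The members outside this group have a common offer $z$ in their $d$-blocks. All labels carried by the household have margin zero at $z$, which is impossible.

Thus $n\le q-1$. Condition (c) therefore applies to every test population, giving (a). ∎

Fix a linear estimand with support $J$, and a population of mass one with loads $u$. Minimizing $\theta$ over outcomes at unused allocations gives
$$\sum_{d:\,c_d<0}c_d+\sum_{d\in J}\sum_v w_{(d,v)}\,u_{(d,v)},\qquad w_{(d,v)}=\begin{cases}c_d\,v,&c_d>0,\\ |c_d|(1-v),&c_d<0.\end{cases}\tag{A.1}$$
This equals the lower envelope bound exactly when every label with positive weight is tight.

**Lemma A.1 (Transfer).** *Let $R$ be irrelevant for a linear estimand with support $J$. Let $\mu$ be an $R$-population with at most $s$ labels per allocation. Let $\Lambda$ be a set of $J$-labels that, for each $d\in J$, contains at most $s-1$ of its labels in $\mu$ and omits at most one. If some population equivalent to $\mu$ makes every label in $\Lambda$ tight, then some equivalent $R$-population does.*

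**Proof.** Normalize the mass to one, and assign distinct values in $\mathcal Y$ to the labels of each allocation. For $d\in J$, exactly one value has weight zero in (A.1). Reserve it for the omitted label, if there is one. The labels with positive weight are then those in $\Lambda$. The unrestricted model attains the lower envelope bound, so by irrelevance an $R$-population does too. ∎

In Sections A.2 and A.3 we maintain Assumption 2 and condition (ii) of Theorem 1.

### A.2 Restrictions with a Reversal

Each application of Lemma A.1 in this section involves two allocations with at most two labels each, and $\Lambda$ contains one label of each. Every other allocation has at most one label. We may therefore take any $J$ of size $k$ containing the two allocations, and any $s\ge2$.

**Lemma A.2.** *Suppose an $R$-population uses only $d$ and $e$, and the mass choosing $d$ is the same at every offer. Then the blocks of all its types are reversible.*

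**Proof.** Let $\alpha$ and $\beta$ be the masses choosing $d$ and $e$. Suppose $[d|e]_B$ has mass $\lambda>0$, with $B$ nontrivial. Delete this type and give the remaining households one label per allocation. Their margins are $\alpha-\lambda\mathbf 1_B$ and $\beta-\lambda\mathbf 1_{B^c}$.

The same margins arise from mass $\alpha-\lambda$ of constant $d$, mass $\beta-\lambda$ of constant $e$, and mass $\lambda$ of $[e|d]_B$. There both labels are tight. By Lemma A.1, an equivalent $R$-population has loads $\alpha$ and $\beta$.

Its total mass is $\alpha+\beta-\lambda$. Hence mass $\lambda$ uses both allocations, and mass $\alpha-\lambda$ uses only $d$. The households using both have $d$-margin $\lambda\mathbf 1_{B^c}$, so their type is $[e|d]_B$. ∎

**Lemma A.3.** *Let $S$ be nontrivial and reversible. If $r\in R$ never takes the value $a$ on $S^c$, then $[r|a]_S\in R$ and $[a|r]_S\in R$. In particular, $[d|e]_S\in R$ for all $d,e$.*

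**Proof.** First suppose that $[a|b]_S,[b|a]_S\in R$ for some $b\ne a$. Consider the $R$-population
$$[a_1|b_1]_S,\qquad[b_1|a_2]_S,\qquad r,$$
where $r$ has label $a_2$ if it uses $a$, and label $b_2$ if it uses $b$. It is equivalent to
$$\text{constant }b_1,\qquad[a_1|r]_S,\qquad[r|a_2]_S,$$
in which $a_1$ and $b_1$ are tight. Take an equivalent $R$-population in which these two labels are tight.

The carriers of $b_1$ are constant. The carriers $G$ of $a_1$ have block $S$, and the remaining households $H$ have mass one. At $z\in S^c$, the groups $G$ and $H$ must supply $a_2$ and $r(z)$. Since $G$ cannot carry $a_2$, it chooses $r(z)$, and $H$ chooses $a$. At $z\in S$, only $r(z)$ remains for $H$. This gives both types.

Taking $r$ constant, we obtain $[a|c]_S,[c|a]_S\in R$ for every $c\neq a$. So the initial supposition, which holds for one allocation by reversibility, holds for all of them. ∎

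**Lemma A.4.** *Let $S$ be nontrivial and reversible, let $r\in R$, and let $d\neq e$. Some $t\in R$ is constant on $S^c$, with value $d$ or $e$, and agrees with $r$ on $S\cap r^{-1}(\{d,e\})$.*

**Proof.** Let $B$ and $E$ be the $d$-block and $e$-block of $r$. If either block misses $S^c$ or misses $S$, apply Lemma A.3 to $S$ or to $S^c$, respectively. So assume that both blocks meet both sets.

Consider the two populations below. All allocations other than $d$ and $e$ have a single label.

| $R$-population | Labels | Second population | Labels |
|---|---|---|---|
| $r$ | $d_1,e_1$ | $[r\vert e]_S$ | $d_1,e_1$ |
| $r$ | $d_2,e_2$ | $[e\vert r]_S$ | $d_2,e_1$ |
| $[d\vert e]_S$ | $d_1,e_1$ | $[d\vert r]_S$ | $d_1,e_2$ |
| $[e\vert d]_S$ | $d_2,e_1$ | $[r\vert d]_S$ | $d_2,e_2$ |

They are equivalent, with margins
$$p_{d_1}=\mathbf 1_B+\mathbf 1_S,\qquad p_{d_2}=\mathbf 1_B+\mathbf 1_{S^c},\qquad p_{e_1}=1+\mathbf 1_E,\qquad p_{e_2}=\mathbf 1_E.$$
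In the second, $d_1$ and $e_1$ are tight, each with load two. Take an equivalent $R$-population with these loads. Its mass is four and $d_2$ has load at least two. So $d_2$ has load exactly two, and every household carries $d_1$ or $d_2$.

All carriers of $e_1$ choose $e$ on $E$. At an offer in $E\cap S$, mass one shows $d_1$, so at most mass one carries both $d_1$ and $e_1$. Using $E\cap S^c$, the same holds for $d_2$ and $e_1$. Since $e_1$ has load two, the group $G$ carrying both $d_1$ and $e_1$ has mass exactly one. We can now read off enough of its choices:

- On $E$, it chooses $e$.
- On $B\cap S$, it chooses $d$, because the margin of $d_1$ equals its load.
- On $B\cap S^c$, all carriers of $d_2$ choose $d$. So $G$ must supply $e_1$, and it chooses $e$.
- On $S^c\setminus B$, it does not choose $d$, because $d_1$ has margin zero.

Any type in $G$ thus agrees with $r$ where required and avoids $d$ on $S^c$. Apply Lemma A.3 to it with $a=d$. ∎

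**Proof of Proposition 1.**

*Step 1: reversible sets form an algebra.* They include $\varnothing$ and are closed under complements. Let $S$ and $S'$ be nontrivial and reversible, and put $r=[d|e]_{S'}$. Lemma A.4 gives $[r|d]_S\in R$ or $[r|e]_S\in R$. By Lemma A.3, the first implies the second. Hence $[d|e]_{S\cap S'}=[r|e]_S\in R$. Exchanging $d$ and $e$ shows that $S\cap S'$ is reversible.

*Step 2: $R$ contains every map that is constant on the atoms of this algebra.* Use induction on the number of values. Constant maps lie in $R$. Let $t$ be a nonconstant such map, with nonempty $a$-block $S$. Replacing $a$ by another value of $t$ gives a map $r$ that lies in $R$ by induction. Lemma A.3 gives $t=[a|r]_S\in R$.

*Step 3: every type in $R$ is constant on atoms.* Suppose some type takes values $d\neq e$ at offers $z,z'$ of an atom $S$. The atom is nontrivial, since a nontrivial reversible set exists.

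Call $t\in R$ *admissible* if $t(z)=d$, $t(z')=e$, and $t$ is constant on $S^c$ with value $d$ or $e$. Admissible types exist by Lemma A.4. Choose one that minimizes
$$n(t)=\#\{x\in\mathcal Z:t(x)\notin\{d,e\}\}.$$
By symmetry, assume $t=d$ on $S^c$. Let $B=S\cap t^{-1}(d)$ and $E=t^{-1}(e)$. The $R$-population
$$t\text{ with labels }d_1,e_1;\qquad[d_0|e_1]_S;\qquad\text{constant }e_0$$
is equivalent to
$$t\text{ with labels }d_1,e_0;\qquad[d_0|e_1]_{S\setminus E};\qquad[d_0|e_0]_E,$$
where $d_1$ and $e_1$ are tight. Take an equivalent $R$-population in which they are tight.

The carriers $G_1$ of $d_1$ have block $B\cup S^c$, and the carriers $G_2$ of $e_1$ have block $E\cup S^c$. These groups are disjoint because $S^c\neq\varnothing$. Each has mass one, as does the remaining group $G_3$. Since $G_1$ cannot carry $d_0$ and $G_2$ cannot carry $e_0$, the margins force the following labels.

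| | on $B$ | on $E$ | on $S^c$ |
|---|---|---|---|
| $G_1$ | $d_1$ | $e_0$ | $d_1$ |
| $G_2$ | $d_0$ | $e_1$ | $e_1$ |
| $G_3$ | $e_0$ | $d_0$ | $e_0$ |

All types in $G_1$ and $G_2$ are admissible. The integral of $n(\cdot)$ over a population is determined by its margins, and here it equals $n(t)$. Minimality gives $2n(t)\le n(t)$, so $n(t)=0$.

It follows that $t=[e|d]_E$ and that $G_3$ has type $[d|e]_E$. So $E$ is reversible. But $E$ is a nonempty proper subset of the atom $S$, a contradiction.

Steps 2 and 3 show that $R$ is free. ∎

### A.3 Restrictions without a Reversal

**Lemma A.5 (Adding Unresponsive Households).** *Let $\mu$ be an $R$-population with at most $s-1$ labels per allocation. Let $a\neq b$ and $|I|\le k$. Add mass $M=\sum_\ell m_\ell$ of each of the constant types $a$ and $b$, with new labels $a_0$ and $b_0$. The result is equivalent to an $R$-population in which all $I$-labels of $\mu$ are tight.*

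**Proof.** We first build an unrestricted population. For each label $\ell$ of $\mu$, create households indexed by $x\in[0,m_\ell)$, with Lebesgue mass. Household $x$ shows $\ell$ on $\{z:p_\ell(z)>x\}$. Elsewhere it shows $a_0$, or $b_0$ if $\ell$ is a label of $a$. This reproduces the margins of $\mu$ and makes all its labels tight.

These households have total mass $M$. The margins $\rho_a$ and $\rho_b$ of $a_0$ and $b_0$ that remain to be supplied are therefore nonnegative. Their sum is a constant $L$, since total margins are equal across offers. Supply them with the households $[a_0|b_0]_{\{\rho_a>x\}}$ for $x\in[0,L)$.

Now apply Lemma A.1 with any $J\supseteq I$ of size $k$, taking $\Lambda$ to be the $J$-labels of $\mu$. ∎

**Lemma A.6 (Removing Them).** *Suppose no nontrivial set is reversible. Let $\mu$ be an $R$-population that uses at most $\tau$ allocations and has at most $s-\tau+2$ labels per allocation. Let $\ell$ be a label of $a$ with constant margin, and let $I\ni a$ with $|I|\le k$. Then there is an equivalent $R$-population in which every carrier of $\ell$ has constant type and no $I$-label has a larger load than in $\mu$.*

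**Proof.** We use induction on $\tau$. Households that do not carry $\ell$ can be left unchanged, so assume that all households carry it. If they use at most two allocations, Lemma A.2 shows that all their types are constant. This covers $\tau\le2$.

Otherwise $\tau\ge3$, so there are at most $s-1$ labels per allocation. Choose distinct allocations $b,c\neq a$ that $\mu$ uses. Apply Lemma A.5 with new labels $b_0$ and $c_0$. In the resulting population every $I$-label of $\mu$ is tight, so its load has not increased. In particular $\ell$ is tight with constant margin, and its carriers are constant. Set them aside.

The other households do not use $a$, because $\ell$ was its only label. They use at most $\tau-1$ allocations, with at most $s-(\tau-1)+2$ labels each. Apply the induction hypothesis to them, with label $b_0$ and set $(I\setminus\{a\})\cup\{b\}$. The carriers of $b_0$ become constant, and we delete them. Do the same with $c_0$ and $(I\setminus\{a\})\cup\{c\}$.

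We have deleted exactly the margins that were added, and no load of an $I$-label of $\mu$ has increased. Restoring the carriers of $\ell$ completes the proof. ∎

### A.4 The Classification

**Proof of Theorem 1.** (i)⇒(ii) is immediate.

(ii)⇒(iii). If a nontrivial set is reversible, Proposition 1 shows that $R$ is free. Suppose there is no such set. Take an $R$-population with at most $q$ labels per allocation, a set $J$ of size $k$, and distinct $a,b\in J$.

Since $q\le s-1$, Lemma A.5 makes all original $J$-labels tight after $a_0$ and $b_0$ are added. There are now at most $q+1\le s-q+2$ labels per allocation. Apply Lemma A.6 with $\tau=q$ and $I=J$ to $a_0$, and delete its carriers. Then do the same for $b_0$. The result is equivalent to the original population, and all its $J$-labels are tight. By Lemma 1, $R$ is $k$-mergeable.

(iii)⇒(i). Suppose $R$ is free, and let $\sigma$ send each offer to a fixed representative of its cell. Data compatible with $R$ are constant on cells. In any population generating such data, replace $r$ by $r\circ\sigma$. This gives an $R$-population with the same data and the same joint distribution of potential outcomes. Hence $R$ is irrelevant for every fixed-allocation estimand.

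Suppose instead that $R$ is $k$-mergeable. Apply Lemma 1(b) to a set $J$ containing the support of $\theta$. By (A.1), applied to $\theta$ and $-\theta$, $R$-populations attain both envelope bounds. These bounds are valid without any restriction, so $\Theta_R(p)=\Theta(p)$. Neither case uses the size of $\mathcal Y$.

Finally, suppose the envelope bounds are always sharp under $R$. Given an $R$-population with at most $q\le s-1$ labels per allocation, assign distinct positive values to the labels of each allocation. An $R$-population attaining the lower envelope bound for $\sum_{d\in J}\mathbb E[Y(d)]$ makes all $J$-labels tight. By Lemma 1, $R$ is $k$-mergeable. ∎

**Proof of Theorem 2.** Sufficiency was just shown. For necessity, suppose $R$ is irrelevant for all average effects and all shares $\mathbb P(Y(d)>Y(e))$. If $R$ contains only constant maps, it is free. Otherwise some type has $t(z)=d\neq e=t(z')$. Among types with these two values at $z$ and $z'$, choose $t$ to minimize $n(t)$, defined as above. Let $E$ be its $e$-block.

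Let $d_1,d_0$ denote $Y(d)=1,0$, and let $e_1,e_0$ denote $Y(e)=0,1$, respectively. The $R$-population
$$t\text{ with labels }d_1,e_1;\qquad\text{constant }d_0;\qquad\text{constant }e_0$$
is equivalent to
$$t\text{ with labels }d_1,e_0;\qquad[e_1|d_0]_E;\qquad[d_0|e_0]_E.$$
In the latter, nobody has $Y(d)>Y(e)$. By irrelevance, there is an equivalent $R$-population in which nobody carries both $d_1$ and $e_1$.

In that population, the households showing $d_1$ at $z$ must show $e_0$ at $z'$. Those showing $e_1$ at $z'$ must show $d_0$ at $z$. These are disjoint groups of mass one, and both choose $d$ at $z$ and $e$ at $z'$. As before, $2n(t)\le n(t)$, so the population uses only $d$ and $e$.

The carriers of $d_0$ choose $d$ with the same mass at every offer, and they include a nonconstant type. Lemma A.2 gives a nontrivial reversible set. By Proposition 1, $R$ is free. ∎

## B Computation

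**Proof of Corollary 1.** The free restrictions are $\mathcal D\times\mathcal D$ and the diagonal, which is a partial order. The critical families are the pairs $(a,d),(d,b)\in R$ with $a\neq d\neq b$.

Making the shared label tight creates mass one of type $(d,d)$. The remaining households must carry both private labels. This is possible within $R$ exactly when $a\neq b$ and $(a,b)\in R$, and all labels are then tight. Mergeability is therefore antisymmetry together with transitivity. Reflexivity is Assumption 2. Apply Theorem 1. ∎

**Proof of Theorem 3.** By Theorem 1, we must decide whether $R$ is free or mergeable.

Group together offers at which every type in $R$ takes equal values. If there are $g$ groups, $R$ is free exactly when $|R|=q^g$.

For a given critical family and a given $J$, Definition 3 is a linear feasibility problem of polynomial size. Its variables are the mass $x_t\ge0$ of each $t\in R$, and the mass $x_{t,\ell}\ge0$ of type $t$ carrying label $\ell$. For each allocation that $t$ uses, the $x_{t,\ell}$ of its labels must sum to $x_t$. Margins and loads are linear in these variables. Any solution is realized by drawing labels independently across allocations, given the type.

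A critical family and a set $J$ for which this problem is infeasible certify that $R$ is not mergeable. The decision problem therefore lies in coNP.

*Part (i).* For fixed $q$, there are polynomially many families of at most $q-1$ types. By Lemma 1, it remains to detect a larger critical family. We use the test of Berge and Duchet (1975). Such a family exists for $d$ if and only if there are $q$ offers such that the $d$-blocks containing at least $q-1$ of them have no common offer.

To verify the test, take a critical family with at least $q$ members. For each of $q$ members, choose an offer that lies in every block except that member's. These offers are distinct, and every block of the family contains at least $q-1$ of them. Conversely, any $q-1$ blocks that each miss at most one of $q$ given offers have a common offer. A minimal subfamily of such blocks with no common offer therefore has at least $q$ members. The test takes polynomial time for fixed $q$.

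*Part (ii).* We reduce from unsatisfiability, using the choice of one literal per clause as in Karp (1972). Take a formula in conjunctive normal form with $h\ge2$ nonempty clauses. Let $O$ be its set of literal occurrences, and let $j(o)$ be the clause containing $o$.

The offers are $z_1,\dots,z_h$ and $x_o$ for $o\in O$. The allocations are $d$, $a^1,\dots,a^h$, and $b_o^+,b_o^-$ for $o\in O$. For $S\subseteq[h]=\{1,\dots,h\}$ and $U\subseteq O$, define
$$t_{S,U}(z_j)=\begin{cases}a^j,&j\in S,\\ d,&j\notin S,\end{cases}\qquad t_{S,U}(x_o)=\begin{cases}b_o^+,&o\in U,\\ b_o^-,&o\notin U.\end{cases}$$
Let $R$ consist of:

- the constant maps and $t_{\varnothing,\varnothing}$;
- $t_{\varnothing,\{o\}}$ and $t_{\{j(o)\},\{o\}}$ for each $o\in O$;
- $t_{[h],\{o,o'\}}$ for each pair of occurrences that negate each other.

This restriction is not free, since it has nonconstant types but none with exactly two values.

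Every allocation other than $d$ has an offer common to all its nonempty blocks. The critical families for $d$ are exactly the choices of one type $t_{\{j(o)\},\{o\}}$ from each clause.

An exchange for such a family must produce households that do not use $d$. The margins exclude constant types. So these households have types $t_{[h],\{o,o'\}}$, and both $o$ and $o'$ must have been chosen.

Conversely, suppose two chosen occurrences $o,o'$ negate each other. Replace the family by $t_{[h],\{o,o'\}}$, $t_{\varnothing,\varnothing}$, and $t_{\varnothing,\{o''\}}$ for each of the other $h-2$ chosen occurrences. This preserves the choices made at every offer and makes the label of $d$ tight. Every other allocation appears at a single offer, so its labels can be distributed among its users and are automatically tight.

Hence $R$ is mergeable exactly when every choice of one literal per clause contains a contradictory pair, that is, when the formula is unsatisfiable.

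Finally, duplicating offers and adding allocations used only by constant types affect neither freeness nor mergeability here. We can thus pad both sets to a common size $2^N$ at polynomial cost. ∎

## C Household Games

**Proof of Theorem 4.** Constant best responses show that Assumption 2 holds in every row except row 4. In row 4, the common best responses "never," "always" and "do the opposite of the partner" generate all four constant types.

Rows 1–4 contain the type $r(z)=z$, so they are free only if they contain every map. By Proposition 1, it suffices to exhibit a nontrivial reversible set and one excluded map.

*Row 1.* The types $(z_1,0,\dots,0)$ and $(1-z_1,0,\dots,0)$ arise from dominant best responses satisfying IOR, and give a reversal. IOR excludes $(z_2,0,\dots,0)$, since member 1 would change action with the same own offer and the same actions of others.

*Row 2.* The same map is excluded. Let members 1 and 2 ignore offers and copy each other, or in the submodular case do the opposite of each other. Let all other members abstain. The same two equilibria then exist at every offer. Arbitrary selection makes every set reversible.

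*Row 3.* Both conditions allow $(z_2,0,\dots,0)$ and $(1-z_2,0,\dots,0)$. Both exclude $(1-z_1,0,\dots,0)$.

*Row 4.* The common best response at offer $00$ can be chosen independently of its values at other offers, so $\{00\}$ is reversible. No type has both $r(10)=10$ and $r(01)=00$. The first equality requires a member who alone is offered to enroll when the partner abstains, and the second forbids it.

*Row 5* is the example in Section 5.

*Rows 6 and 7.* We show that $r(z)=d$ implies $r(d)=d$. There are then no critical families, and Theorem 1 gives irrelevance for every $\mathcal Y$.

By IOR and monotonicity, an equilibrium $d$ at offer $z$ remains an equilibrium at offer $d$. This settles row 6.

For row 7, let $d'\le d$ be the least equilibrium at offer $d$. If $d_i=1$, then $b_i(z_i,d'_{-i})\le b_i(1,d'_{-i})=d'_i$. If $d_i=0$, then $b_i(z_i,d'_{-i})\le b_i(z_i,d_{-i})=0$. So best-response iteration at offer $z$, started from zero, stays below $d'$. By supermodularity it converges to the least equilibrium at $z$, which is $d$. Hence $d'=d$. ∎
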